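\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newfloat{mechanism}{tbp}{lom}
\floatname{mechanism}{Mechanism}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Fan}{\mathcal{F}_{\mathrm{an}}}
\newcommand{\tg}{\theta^{\circ}}
\newcommand{\fb}{\theta^{\mathrm{fb}}}
\newcommand{\im}{\mathrm{i}}

\begin{document}
\title{Budget-Balanced Distributed Stochastic Gradient Descent under Arbitrary Manipulation: The Optimal Trade-off between Truthfulness and Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
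Agents that train a common model can profit from manipulating their updates. Chen and Wang recently proposed serverless, budget-balanced payments that deter gradient amplification and noise injection while preserving exact convergence. We determine what is possible when an agent may deviate in any way. Consider $N$ agents whose losses are strongly convex and have bounded derivatives of orders $2,\dots,s$, and let $\epsilon$ be the largest gain from deviating. Among all budget-balanced protocols, the least optimization error is zero for $\epsilon\gtrsim N^{3-2s}$, has order $N^{2-2s}$ for $N^{1-2s}\lesssim\epsilon\lesssim N^{3-2s}$, and has order $N^{-2}$ for $\epsilon\lesssim N^{1-2s}$. For analytic losses, a class that includes regularized logistic regression, the least $\epsilon$ compatible with exact convergence is $e^{-\Theta(N)}$. Exact truthfulness, in contrast, costs an error of order $N^{-2}$ in every one of these classes. The lower bounds hold for randomized protocols with a trusted server. For $\epsilon>0$ the upper bounds are attained without a server by distributed stochastic gradient descent, at rate $\mathcal O(1/T)$ and with polynomial overhead.
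\end{abstract}

\section{Introduction}
In distributed learning, agents with different data train one model by exchanging messages with their neighbors. Each agent would like the model to fit its own data, and it can move the model in that direction by altering its messages. Payments can remove this incentive. A network without a server, however, has no outside party to supply or absorb money, so the payments must sum to zero.

Chen and Wang~\cite{CW} set out four goals for this setting: no server, budget balance, convergence to the exact optimum, and $\epsilon$-incentive compatibility. They propose a mechanism with a tunable $\epsilon$ for agents that replace a gradient $g$ by $ag+b\xi$, where $a\ge1$ and $\xi$ is zero-mean noise. An agent that controls its own device can do much more. It can act as an honest agent with different data, adapt to what it has observed, or corrupt the messages it relays. This paper asks how small $\epsilon$ can be against all deviations, and how much accuracy must be given up to make it smaller.

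\subsection{Related literature}
\noindent\textbf{Payments against gradient manipulation.}
The mechanisms of~\cite{Dorner,Chakarov} use a server, and that of~\cite{CW} uses transfers between neighbors. Their guarantees concern restricted families of manipulations, built from scaling and noise.

\noindent\textbf{Distributed VCG mechanisms.}
Vickrey--Clarke--Groves (VCG) payments~\cite{Clarke,Groves} deter the misreporting of a loss function. Parkes and Shneidman~\cite{PS} showed how to distribute their computation. We use their principle that the problem without agent $i$ should be solved without the help of agent $i$. Versions for iterative optimization and learning appear in~\cite{Tanaka,Zhang,Zhong}. These mechanisms keep a center, and their payments do not sum to zero.

\noindent\textbf{Budget balance.}
Exact truthfulness, efficiency and budget balance are generally incompatible~\cite{GL,LM,Walker}, although they are compatible for quadratic losses of known curvature~\cite{GrovesLoeb}. The classical obstruction is an $N$-fold mixed difference of the optimal value, and our lower bounds start from it. One remedy is to ignore one agent, called the sink, and give it the surplus~\cite{GL,Faltings}. Nath and Sandholm~\cite{NS} prove that deterministic neutral mechanisms need a sink when there are finitely many alternatives and valuations are arbitrary in an interval. Another remedy is to return the surplus, either in equal shares~\cite{GKL} or through rebates that do not depend on the recipient's report~\cite{Bailey,Cavallo}. Such rebates leave an exponentially small surplus in auctions of a fixed number of identical objects~\cite{GC,Moulin}, and Guo~\cite{Guo} recently used complex analysis to design them for a binary public project. We build on all of these ideas. We know of no earlier result that determines the order of the trade-off between $\epsilon$ and accuracy for smooth convex losses.

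\begin{table}[h]
\centering
\caption{Comparison with earlier approaches.}
\begin{tabular}{lcccc}
\hline
Approach & No server? & Covers a misreported loss? & Payments sum to zero? & Optimal trade-off?\\
\hline
\cite{Dorner,Chakarov} & no & no & yes & no\\
\cite{CW} & yes & no & yes & no\\
\cite{Tanaka,Zhang,Zhong} & no & yes & no & no\\
\cite{NS} & no & yes & yes & deterministic, $\epsilon=0$\\
This paper & yes & yes & yes & yes\\
\hline
\end{tabular}
\end{table}

\subsection{Contributions}
\begin{itemize}
\item We determine the least optimization error of budget-balanced, $\epsilon$-incentive compatible protocols for every order of smoothness (Theorem~\ref{T:main}). There are three regimes. The errors, and the thresholds between the regimes, are identified up to constant factors.
\item We give a serverless mechanism that attains these bounds against arbitrary unilateral deviations, using only stochastic gradients (Theorems~\ref{T:conv} and~\ref{T:ic}). For analytic losses it meets all four goals of~\cite{CW} with $\epsilon=e^{-cN}$.
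\item We prove two lower bounds for all randomized protocols (Theorem~\ref{T:lower}). The first shows that, under exact convergence, $\epsilon$ cannot be made arbitrarily small. The second shows that, under exact truthfulness, discarding one agent's data is optimal up to a constant factor, even for analytic losses.
\end{itemize}

Section~II describes the model, Section~III the mechanism, and Section~IV the results. Section~V concludes. The proofs are in the Appendix.

\textit{Notations:} We write $[N]=\{1,\dots,N\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix or tensor. The graph $\cG$ without vertex $i$ is $\cG-i$. Positive constants $c,C,N_0$ depend only on the dimension and on the loss class, and may change from line to line. We write $x\asymp y$ if $cy\le x\le Cy$. Throughout, $N\ge N_0$.

\section{Problem Formulation and Preliminaries}
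\subsection{Distributed optimization and learning}
Agent $i\in[N]$ has a private loss $f_i:\R^n\to\R$. The goal is to find the minimizer $\theta^*$ of
\[
F(\theta)=\frac1N\sum_{i=1}^Nf_i(\theta).
\]
Fix $0<\mu<H$ and $G,M,y_0>0$. We consider the following classes, where all derivative bounds hold on the whole of $\R^n$.
\begin{itemize}
\item $\cF_2$ consists of the $C^2$ functions with $f(0)=0$, $\|\nabla f(0)\|\le G$ and $\mu I\preceq\nabla^2f\preceq HI$.
\item $\cF_s$, for an integer $s\ge3$, consists of the $C^s$ functions in $\cF_2$ with $\|\nabla^kf\|\le M$ for $3\le k\le s$.
\item $\Fan$ consists of the $C^\infty$ functions in $\cF_2$ with $\|\nabla^kf\|\le Mk!\,y_0^{-k}$ for all $k\ge3$.
\end{itemize}
The condition $f(0)=0$ is a normalization. Ridge regression and $\ell_2$-regularized logistic regression with bounded data lie in $\Fan$ for suitable parameters. For the latter, apply Cauchy's estimate to the second derivative of $\ln(1+e^{-t})$, which is bounded on $|\operatorname{Im}t|\le\pi/2$.

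\begin{assumption}\label{A:loss}
All losses belong to one publicly known class $\cF$ from this list. At any $\theta$, agent $i$ can privately draw a fresh unbiased estimate $g_i(\theta)$ of $\nabla f_i(\theta)$ with variance at most $\sigma^2$.
\end{assumption}

\begin{assumption}\label{A:graph}
The agents communicate synchronously over a known undirected graph $\cG$. Either $\cG$ is $2$-connected and all neighbors of an agent hear the same message, or $\cG$ is $3$-connected and links are point-to-point.
\end{assumption}

The first case includes the ring used in the experiments of~\cite{CW}. In both cases there is a binary consensus algorithm with polynomially many rounds that tolerates one arbitrarily faulty agent: all non-faulty agents output the same bit, and it is the input of one of them (see~\cite[Theorem~5.6]{KNV} and~\cite{Dolev}, respectively). On $\cG$ and on each $\cG-i$ we fix a symmetric doubly stochastic coupling matrix $W$ whose norm on the orthogonal complement of the all-ones vector is at most $\rho<1$.

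\subsection{Motivating example}
Let $n=1$ and $f_i(\theta)=\theta^2/2-z_i\theta$, so that $\theta^*$ is the mean $\bar z$. If agent $i$ subtracts a constant $b$ from all its gradients, its loss at the limit point falls by $(z_i-\bar z)b/N-b^2/(2N^2)$. This deviation is outside the action space of~\cite{CW}. No test can detect it, because the agent behaves exactly like an honest agent with parameter $z_i+b$.

VCG payments deter the deviation. They can be balanced precisely when the optimal value $\min_\theta\sum_if_i(\theta)$ is a sum of terms that each ignore one agent. Here the optimal value is quadratic in $z$, so this is possible for $N\ge3$~\cite{GrovesLoeb}. Now add a ripple $a\cos(\pi N\theta)$ to every loss. To first order in $a$, the optimal value changes by $Na\cos(\pi\sum_iz_i)$. On $\{0,1\}^N$ this is a multiple of the parity function, which is orthogonal to every function that ignores an agent. The difficulty thus comes from frequencies of order $N$, and smoothness limits their amplitude.

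\subsection{Game-theoretic framework}
A \emph{protocol} is a communication game together with a recommended, or honest, strategy for each agent. An agent's honest strategy uses only its own information. The outcome is a common model $\theta\in\R^n$ and payments $P_1,\dots,P_N$, all possibly random. Agent $i$ bears the cost $f_i(\theta)+P_i$, which corresponds to the linear reward in~\cite{CW}. Costs are assumed integrable under honest play.

The outcome is binding. Without a server, it is the outcome on which the honest agents agree. Some such convention is needed once deviations are unrestricted, since an agent that could privately replace the model would simply use its own minimizer.

\begin{definition}
A protocol is \emph{budget-balanced} if its outcomes satisfy $\sum_iP_i=0$. It is \emph{$\epsilon$-incentive compatible} if, for every profile in $\cF^N$, no agent can lower its expected cost by more than $\epsilon$ by changing its strategy while the others are honest. The new strategy is arbitrary: it may be adaptive and randomized, and may depend on all $N$ losses. The \emph{error} of a protocol is the supremum over profiles of $\E F(\theta)-F(\theta^*)$ under honest play.
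\end{definition}

\begin{definition}
Let $\delta^*(\epsilon)$ be the infimum of the error over all budget-balanced, $\epsilon$-incentive compatible protocols. Here a trusted server is allowed, and agents know their own losses exactly. Let $\delta^{\mathrm{net}}(\epsilon)$ be the infimum over those protocols that run on $\cG$ without a server, use only stochastic gradients, and meet their guarantees for all oracles allowed by Assumption~\ref{A:loss}.
\end{definition}
Exact gradients satisfy Assumption~\ref{A:loss}, so $\delta^*(\epsilon)\le\delta^{\mathrm{net}}(\epsilon)$.

\section{Payment Mechanism Design}
The design has three steps. We remove the high frequencies from the losses. We then compute VCG prices from the smoothed losses and return almost all of the surplus by inclusion--exclusion. Finally, we let the other agents compute each agent's price over the network.

\subsection{Surrogate losses}
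Put $R=4G/\mu$, $\Gamma=2G+2HR$ and $\Ball=\{\theta:\|\theta\|\le R\}$.

\begin{definition}
A function $\phi:\R^n\to\R$ is \emph{$y$-regular} if
\begin{equation}\label{real}
\phi(0)=0,\qquad\|\nabla\phi(0)\|\le2G,\qquad\tfrac\mu2I\preceq\nabla^2\phi\preceq2HI,
\end{equation}
and $\phi$ extends holomorphically to the tube $\{\theta+\im v:\theta,v\in\R^n,\ \|v\|<y\}$, where it satisfies $\|\nabla^2\phi(\theta+\im v)-\nabla^2\phi(\theta)\|\le\mu/8$.
\end{definition}
Functions that satisfy~\eqref{real} have gradients bounded by $\Gamma$ on $\Ball$, and every nonempty sum of them has its minimizer in $\Ball$.

Fix a kernel $\cK$ on $\R^n$ whose Fourier transform is smooth, real, even, supported in the unit ball, and equal to $1$ near the origin. For $f\in\cF_s$ with $s\ge3$, define the \emph{surrogate}
\begin{equation}\label{smooth}
\phi(\theta)=\int\big(f(\theta-x/\Omega)-f(-x/\Omega)\big)\cK(x)\,dx,\qquad\Omega=\frac{\mu N}{160s\Gamma}.
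\end{equation}
For the classes $\cF_2$ and $\Fan$, the surrogate is $\phi=f$.

\begin{lemma}\label{L:smooth}
(i) For $\cF_s$ with $s\ge3$, the surrogate is $y$-regular with $y=\frac{\ln\Omega}{2\Omega}$, and $\sup\|\nabla\phi-\nabla f\|\le CN^{1-s}$.
(ii) Every $f\in\Fan$ is $y$-regular for a constant $y>0$.
(iii) For every class, one oracle call gives an unbiased estimate of $\nabla\phi(\theta)$ whose second moment is at most $C(1+\sigma^2)$ for $\theta\in\Ball$.
\end{lemma}
\begin{proof}See Appendix~A.\end{proof}

\subsection{Prices}
Let $\phi_j$ be the surrogate of $f_j$. For $S\subseteq[N]$ with $|S|\le N/2$, define
\[
V_S=\min_\theta\sum_{j\notin S}\phi_j(\theta),\qquad
Z_S=(N-1)V_S-\sum_{j=1}^NV_{S\cup\{j\}},\qquad
\Delta_B=\sum_{S\subseteq B}(-1)^{|S|}Z_S .
\]
Let $\theta_S$ be the minimizer in the definition of $V_S$. The number $Z_S$ is the total of Clarke's payments when the agents in $S$ are absent. Its mixed differences $\Delta_B$ decay geometrically.

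\begin{lemma}\label{L:diff}
Let $\phi_1,\dots,\phi_N$ be $y$-regular and put $\tau=\min\{\frac{\mu}{24H},\frac{\mu y}{8\Gamma}\}$. If $3|B|+1<\tau N$, then
\[
|\Delta_B|\le\bar Z\,2^{-|B|},\qquad\text{where }\bar Z=41\Gamma^2/\mu .
\]
\end{lemma}
\begin{proof}See Appendix~B.\end{proof}

Let $B_{i,\ell}=\{i+1,\dots,i+\ell\}$, with indices modulo $N$ and $B_{i,0}=\emptyset$. For a depth $m\ge0$, define the rebate and the price of agent $i$ by
\begin{equation}\label{price}
r_i=\frac1N\sum_{\ell=0}^{m-1}\sum_{S\subseteq B_{i,\ell}}(-1)^{|S|}Z_{S\cup\{i\}},\qquad
p_i(\theta)=\sum_{j\ne i}\phi_j(\theta)-V_{\{i\}}-r_i .
\end{equation}
Depth $m=1$ gives the rebate of~\cite{Bailey}. Each further level returns most of what the earlier levels left over.

Given $\epsilon\in(0,1]$, we use one of three designs. Each specifies prices and a target model $\tg$.
\begin{itemize}
\item \textbf{Design A} uses~\eqref{price} and $\tg=\theta^*$. The depth is $m=0$ for $\cF_2$, $m=\lceil2s\log_2N\rceil$ for $\cF_s$ with $s\ge3$, and $m=\lceil\log_2(1/\epsilon)\rceil$ for $\Fan$. It requires $\epsilon\ge CN^{3-2s}$ for $\cF_s$, $s\ge2$, and $\epsilon\ge e^{-cN}$ for $\Fan$.
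\item \textbf{Design B}, for $\cF_s$ with $s\ge3$, uses the prices of Design~A and $\tg=\theta_\emptyset$. It requires $\epsilon\ge CN^{1-2s}$.
\item \textbf{Design C}, for any class and any $\epsilon$, makes agent $N$ a sink~\cite{GL,Faltings}. It takes $\phi_j=f_j$, $m=0$, $\tg=\theta_{\{N\}}$,
\[
p_i(\theta)=\sum_{j\ne i,N}f_j(\theta)-V_{\{i,N\}}\quad(i<N),\qquad p_N(\theta)=-Z_{\{N\}} .
\]
\end{itemize}

\begin{lemma}\label{L:price}
The constants in these requirements can be chosen so that the following hold in each design and for every profile.

(i) $f_i(\tg)+p_i(\tg)\le f_i(\theta)+p_i(\theta)+\epsilon/8$ for all $\theta$ and every agent $i$ other than the sink.

(ii) $|\frac1N\sum_ip_i(\tg)|\le\epsilon/8$.

(iii) $|p_i(\tg)|\le C/N$, except that the sink has $|p_N|\le C$.

(iv) $\|\tg-\theta^*\|$ is $0$ in Design~A, at most $CN^{1-s}$ in Design~B, and at most $C/N$ in Design~C.
\end{lemma}
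\begin{proof}See Appendix~C.\end{proof}

\subsection{Distributed implementation}
In every design the price has the form
\begin{equation}\label{form}
p_i(\theta)=\sum_{j\in I_i}\phi_j(\theta)+\sum_{S\ni i}c_{i,S}V_S,\qquad I_i\subseteq[N]\setminus\{i\},
\end{equation}
with known coefficients. For each $i$, both the number of nonzero $c_{i,S}$ and the sum of their absolute values are $\mathcal O(N2^m)$. Nothing in~\eqref{form} involves $f_i$, so the price of agent $i$ can be computed on $\cG-i$.

The only optimization routine is Algorithm~\ref{alg}. To evaluate $\phi_j$ at $x\in\Ball$, agent $j$ computes
\[
v_j(x)=\frac1T\sum_{t=1}^T\langle\hat g_j(u_tx),x\rangle ,
\]
where the $u_t$ are independent and uniform on $[0,1]$, and $\hat g_j$ is a fresh stochastic gradient of $\phi_j$. Since $\phi_j(0)=0$, this estimate is unbiased, and its variance is at most $C(1+\sigma^2)/T$.

To \emph{flood} a value, its owner keeps it and sends it to its neighbors. During $N$ rounds, each other agent keeps and forwards the first well-formed copy that it receives. It uses $0$ if none arrives.

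Finally, fix a \emph{fallback} model $\fb$, of norm at most $C$, such that
\begin{equation}\label{fallback}
f_i(\fb)\ge f_i(\tg)+p_i(\tg)\qquad\text{for all agents and all profiles}.
\end{equation}
It exists because $f_i(\theta)\ge\frac\mu2\|\theta\|^2-G\|\theta\|$, while the right side is bounded by Lemma~\ref{L:price}(iii). Choosing $\fb$ amounts to calling off the collaboration.

\begin{algorithm}[H]
\caption{Projected distributed SGD with local functions $\psi_j$ (agent $j$)}\label{alg}
\begin{algorithmic}[1]
\STATE Set $x_{j,0}=0$ and $\lambda_t=4/(\mu(t+2))$.
\FOR{$t=0,\dots,T-1$}
\STATE Exchange iterates with the neighbors and draw a stochastic gradient $\hat g_{j,t}$ of $\psi_j$ at $x_{j,t}$.
\STATE Let $x_{j,t+1}$ be the projection of $\sum_lW_{jl}x_{l,t}-\lambda_t\hat g_{j,t}$ onto $\Ball$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{mechanism}[H]
\caption{Serverless budget-balanced mechanism}\label{mech}
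\begin{algorithmic}[1]
\STATE \textbf{Training.} Run Algorithm~\ref{alg} on $\cG$ with $\psi_j=f_j$ (Design~A), on $\cG$ with $\psi_j=\phi_j$ (Design~B), or on $\cG-N$ with $\psi_j=f_j$ (Design~C). Agent $1$ floods its last iterate. Let $\hat\theta_j$ be the copy held by agent $j$, projected onto $\Ball$.
\STATE \textbf{Auxiliary runs.} For each $(i,S)$ with $c_{i,S}\ne0$, run Algorithm~\ref{alg} on $\cG-i$ with $\psi_j=\phi_j$ for $j\notin S$ and $\psi_j=0$ otherwise. Let $x_j^{i,S}$ be the last iterate of agent $j$.
\STATE \textbf{Valuation.} For each $i\ne j$, agent $j$ floods
$b_{ji}=\mathbf 1_{\{j\in I_i\}}v_j(\hat\theta_j)+\sum_{S\ni i,\,S\not\ni j}c_{i,S}\,v_j(x_j^{i,S})$.
\STATE \textbf{Agreement.} Neighbors compare their copies of the model and of the table $(b_{ji})$. An agent that sees a mismatch raises an alarm, and alarms are relayed for $N$ rounds. The agents then run binary consensus, with input $1$ for those that raised or received an alarm.
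\STATE \textbf{Settlement.} If the consensus is $0$, let $\hat\theta$ be the common copy of the model, $\hat p_i=\sum_{j\ne i}b_{ji}$ and $D=\frac1N\sum_i\hat p_i$. If also $|D|\le\epsilon/4$, \emph{accept}: the outcome is $\theta=\hat\theta$ and $P_i=\hat p_i-D$. In all other cases the outcome is $\theta=\fb$ and $P_i=0$.
\end{algorithmic}
\end{mechanism}

The payments sum to zero. They can therefore be settled between neighbors along a spanning tree, with each edge carrying the sum of the $P_i$ on one side of it.

\section{Convergence Rate and Incentive-Compatibility Analysis}
Assumptions~\ref{A:loss} and~\ref{A:graph} are in force. We write $Q$ for a quantity that does not depend on $T$ or on the profile and is bounded by a polynomial in $N$, $1/\epsilon$, $1/(1-\rho)$ and $\sigma$. The polynomial depends only on the dimension and the loss class. In every design $2^m\le Q$, so Mechanism~\ref{mech} uses at most $QT$ oracle calls and communication rounds.

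\subsection{Convergence rate analysis}
\begin{theorem}[Convergence rate]\label{T:conv}
Under honest play, Mechanism~\ref{mech} accepts with probability at least $1-Q/T$, and
\[
\E F(\theta)-F(\theta^*)\le\frac QT+
\begin{cases}0&\text{in Design A},\\ CN^{2-2s}&\text{in Design B},\\ CN^{-2}&\text{in Design C}.\end{cases}
\]
In Designs~A and~B, the payments satisfy $\E|P_i|\le C/N+\sqrt{Q/T}$.
\end{theorem}
\begin{proof}See Appendix~D.\end{proof}

\subsection{Incentive-compatibility analysis}
\begin{theorem}[Incentive compatibility]\label{T:ic}
If at most one agent deviates, the honest agents in Mechanism~\ref{mech} agree on the outcome, and $\sum_iP_i=0$. In each design, the mechanism is $\epsilon$-incentive compatible for all $T\ge Q$.
\end{theorem}
\begin{proof}See Appendix~E.\end{proof}

The deviating agent may be agent $1$, which announces the model. It may also use different losses in different runs, report false values and tamper with relayed messages.

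\subsection{Optimality}
Put $\nu=(\mu+H)/2$, $\omega=\pi\nu N/G$ and $c_0=\min\{M,\mu/2,(H-\mu)/4\}$. Define
\[
a=c_0\omega^{-s}\ \text{ for }\cF_s,\ s\ge2,\qquad a=c_0e^{-\omega y_0}\ \text{ for }\Fan .
\]
A ripple of frequency $\omega$ and amplitude $a$ fits inside the class.

\begin{theorem}[Lower bounds]\label{T:lower}
Every budget-balanced, $\epsilon$-incentive compatible protocol with error $\delta$ satisfies the following.

(i) $\epsilon+N\delta\ge cN^3a^2$.

(ii) If $\epsilon\le cNa^2$, then $\delta\ge cN^{-2}$.
\end{theorem}
\begin{proof}See Appendix~F.\end{proof}

Part (i) makes the parity obstruction of Section~II quantitative. Part (ii) needs a different argument, because its conclusion does not shrink with $a$. The idea is that truthfulness ties the cost of every agent, and also the total loss, to the cost function of agent $1$. A ripple in the loss of agent $1$ alone then tests whether the output resolves the scale $1/\omega$, however small the amplitude is.

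\begin{theorem}[Optimal trade-off]\label{T:main}
Let $N\ge N_0$. Let $\delta(\epsilon)$ denote either $\delta^*(\epsilon)$ with $\epsilon\ge0$, or $\delta^{\mathrm{net}}(\epsilon)$ with $\epsilon>0$. For the class $\cF_s$, $s\ge2$,
\[
\begin{aligned}
\delta(\epsilon)&=0&&\text{if }\ \epsilon\ge CN^{3-2s},\\
\delta(\epsilon)&\asymp N^{2-2s}&&\text{if }\ CN^{1-2s}\le\epsilon\le cN^{3-2s},\\
\delta(\epsilon)&\asymp N^{-2}&&\text{if }\ \epsilon\le cN^{1-2s}.
\end{aligned}
\]
For the class $\Fan$, $\delta(\epsilon)=0$ if $\epsilon\ge e^{-cN}$, and $\delta(\epsilon)\asymp N^{-2}$ if $\epsilon\le e^{-CN}$.
\end{theorem}
\begin{proof}
For $\cF_s$ we have $a\asymp N^{-s}$, and for $\Fan$ we have $a\ge e^{-CN}$. The lower bounds therefore follow from Theorem~\ref{T:lower} and $\delta^*\le\delta^{\mathrm{net}}$.

For $0<\epsilon\le1$, the upper bounds follow from Theorems~\ref{T:conv} and~\ref{T:ic} by letting $T\to\infty$. When $s=2$, Design~C covers the middle regime. Larger $\epsilon$ is covered by monotonicity.

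For $\epsilon=0$, let the agents report losses in $\cF$ to a server, which implements $\tg$ and the payments $p_i(\tg)$ of Design~C. These payments sum to zero, and $\tg$ minimizes $f_i+p_i$ for $i<N$ (Appendix~C). The sink has no influence on the outcome. This protocol is exactly truthful, and its error is at most $CN^{-2}$ by Lemma~\ref{L:price}(iv).
\end{proof}

\begin{remark}
Randomizing between protocols shows that $\delta^*$ is convex in $\epsilon$, as in~\cite{MS}. The three regimes form a staircase only on a logarithmic scale.
\end{remark}

\begin{remark}
Theorem~\ref{T:lower} does not conflict with the statements of~\cite{CW}, because the deviations that it uses are outside the action space considered there. It shows that no choice of payments extends those statements, with arbitrarily small $\epsilon$, to unrestricted deviations. The bounds are worst-case over the class. Special subfamilies can be easier~\cite{GrovesLoeb}, and so is the Bayesian problem with a known product prior~\cite{AGV}.
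\end{remark}

\begin{remark}
Our guarantee is that honesty is an $\epsilon$-Nash equilibrium at every profile. We make no claim about coalitions, about voluntary participation, or about whether the agents would wish to carry out the fallback after a deviation. The fallback serves to deter behavior that is inconsistent with every loss in the class. We have not optimized $Q$ or $N_0$.
\end{remark}

\section{Conclusion}
We have determined the trade-off between truthfulness and accuracy for budget-balanced learning with smooth, strongly convex losses and unrestricted deviations. Exact convergence is compatible with a gain from manipulation of order $N^{3-2s}$, and with an exponentially small gain for analytic losses. Neither rate can be improved. Exact truthfulness costs an error of order $N^{-2}$ at every level of smoothness. On the networks considered here, removing the server and using only stochastic gradients changes none of these orders for $\epsilon>0$.

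\section*{Appendix}
We repeatedly use the following facts. If $\Phi$ is differentiable and $\lambda$-strongly convex with minimizer $x^*$, then
\begin{equation}\label{sc}
\frac\lambda2\|x-x^*\|^2\le\Phi(x)-\Phi(x^*)\le\frac{\|\nabla\Phi(x)\|^2}{2\lambda}.
\end{equation}

\subsection{Proof of Lemma~\ref{L:smooth}}
(i) The kernel $\cK$ is real, has integral $1$, and has vanishing moments of every positive order. For $k=1,2$, expand $\nabla^kf(\theta-x/\Omega)$ around $\theta$ to order $s-k-1$. The remainder is at most $M\|x/\Omega\|^{s-k}$, and the nonconstant terms integrate to zero against $\cK$. Hence
\[
\sup\|\nabla^k\phi-\nabla^kf\|\le C\Omega^{k-s},\qquad k=1,2 .
\]
This gives the gradient bound, and it gives~\eqref{real} for $N\ge N_0$.

By the Paley--Wiener theorem~\cite[Theorem~7.3.1]{Hormander}, $\cK$ is entire and $|\cK(x+\im v)|\le C_p(1+\|x\|)^{-p}e^{\|v\|}$ for every $p$. Up to an additive constant, $\phi(\theta)=\Omega^n\int f(x)\cK(\Omega(\theta-x))\,dx$. Since $f$ grows quadratically, this formula defines an entire function. The identity
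\[
\nabla^3\phi(\theta)=\Omega^n\int\nabla^3f(x)\,\cK(\Omega(\theta-x))\,dx
\]
holds on $\R^n$, and hence on $\mathbb C^n$. It gives $\|\nabla^3\phi(\theta+\im v)\|\le Ce^{\Omega\|v\|}$. Integrating from $\theta$ to $\theta+\im v$, we obtain for $\|v\|<y$
\[
\|\nabla^2\phi(\theta+\im v)-\nabla^2\phi(\theta)\|\le Ce^{\Omega y}/\Omega=C\Omega^{-1/2}\le\mu/8 .
\]

(ii) The Taylor series of $f$ at each real point converges in the complex ball of radius $y_0/2$ and equals $f$ at the real points of that ball. These series agree on overlaps, so they extend $f$ to the tube of width $y_0/2$. In this tube,
\[
\|\nabla^2f(\theta+\im v)-\nabla^2f(\theta)\|\le My_0^{-2}\sum_{k\ge1}(k+1)(k+2)(\|v\|/y_0)^k .
\]
The right side is at most $\mu/8$ when $\|v\|$ is below a suitable constant.

(iii) This is immediate when $\phi=f$. For~\eqref{smooth}, draw $x$ with density $|\cK|/\|\cK\|_{L^1}$ and return $\|\cK\|_{L^1}\operatorname{sign}(\cK(x))\,g(\theta-x/\Omega)$. The estimate is unbiased. Its second moment is at most $C(1+\sigma^2)$ on $\Ball$, because $\nabla f$ grows linearly and $\cK$ decays rapidly.\qed

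\subsection{Proof of Lemma~\ref{L:diff}}
We give the agents complex weights $w$ in the open set $\mathcal W=\{w\in\mathbb C^N:\sum_j|w_j-1|<\tau N\}$. Let $A(w,\theta)=\sum_jw_j\nabla^2\phi_j(\theta)$. In the tube we have $\|\nabla^2\phi_j\|\le3H$. Comparing $A$ with $\sum_j\nabla^2\phi_j(\operatorname{Re}\theta)$ gives
\begin{equation}\label{contr}
\Big\|I-\frac{A(w,\theta)}{2HN}\Big\|\le1-\frac{\mu}{4H}+\frac{\mu}{16H}+\frac{3\tau}2\le1-\frac{\mu}{8H}.
\end{equation}
In particular, $\|A^{-1}\|\le4/(\mu N)$.

Consider the map $\theta\mapsto\theta-\frac1{2HN}\sum_jw_j\nabla\phi_j(\theta)$ on the closed complex ball with center $\theta_\emptyset$ and radius $\varrho=4\tau\Gamma/\mu\le y/2$. Since $\sum_j\nabla\phi_j(\theta_\emptyset)=0$, the map moves the center by at most $\tau\Gamma/(2H)=\varrho\mu/(8H)$. By~\eqref{contr}, it is a contraction of the ball into itself. Its fixed point $\theta(w)$ is the uniform limit of the iterates started at $\theta_\emptyset$. Hence $\theta(w)$ is holomorphic on $\mathcal W$ and is real for real $w$. Moreover, $\|\nabla\phi_j(\theta(w))\|\le\Gamma+3H\varrho\le3\Gamma/2$.

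Put $V(w)=\sum_jw_j\phi_j(\theta(w))$ and write $\partial_j=\partial/\partial w_j$. From $\sum_jw_j\nabla\phi_j(\theta(w))=0$ we get
\[
\partial_jV=\phi_j(\theta(w)),\qquad
|\partial_j^2V|=|\nabla\phi_j^{\top}A^{-1}\nabla\phi_j|\le\frac{9\Gamma^2}{\mu N}.
\]
Let $w^j$ be $w$ with its $j$th coordinate set to zero, and define
\[
Z(w)=\sum_{j=1}^N\big(V(w)-w_j\partial_jV(w)-V(w^j)\big).
\]
Restrict $w$ to the polydisc where $|w_k-\frac12|\le\frac52$ for $k\in B$ and $w_k=1$ for $k\notin B$. There $|w_j|\le3$, and each segment from $w$ to $w^j$ lies in $\mathcal W$, because $3|B|+1<\tau N$. Taylor's formula gives
\[
|Z(w)|\le N\cdot\frac{3^2}2\cdot\frac{9\Gamma^2}{\mu N}\le\bar Z .
\]

Suppose that $w$ is the indicator of $[N]\setminus S$ with $S\subseteq B$. Then $\theta(w)=\theta_S$, $V(w)=V_S$ and $V(w^j)=V_{S\cup\{j\}}$. Also $\sum_jw_j\partial_jV=V$, so $Z(w)=Z_S$. Thus $\Delta_B$ is obtained from $Z$ by applying the operation $g\mapsto g(1)-g(0)$ in each coordinate of $B$. By Cauchy's formula,
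\[
g(1)-g(0)=\frac1{2\pi\im}\oint_{|z-1/2|=5/2}\frac{g(z)}{z(z-1)}\,dz .
\]
On this circle $|z(z-1)|\ge6$, so each application multiplies the bound by at most $5/12<1/2$.\qed

\subsection{Proof of Lemma~\ref{L:price}}
\emph{Designs A and B.} We first check that
\begin{equation}\label{geo}
|\Delta_B|\le\bar Z2^{-|B|}\qquad\text{whenever }|B|\le m .
\end{equation}
For $\cF_s$ with $s\ge3$ and $N\ge N_0$, Lemma~\ref{L:smooth}(i) gives $\tau N=10s\ln\Omega>9s\ln N+4\ge3m+1$. For $\Fan$, $\tau$ is a constant, so $3m+1<\tau N$ if $\epsilon\ge e^{-cN}$ with $c$ small. In both cases Lemma~\ref{L:diff} applies. For $\cF_2$ we have $m=0$ and $\Delta_\emptyset=\sum_i(\sum_{j\ne i}f_j(\theta^*)-V_{\{i\}})$. By~\eqref{sc}, each of these $N$ terms lies between $0$ and $\Gamma^2/(2\mu(N-1))$. This proves~\eqref{geo}.

Since $B_{i,\ell}\cup\{i\}=B_{i-1,\ell+1}$, the inner sum in the definition of $r_i$ equals $\Delta_{B_{i,\ell}}-\Delta_{B_{i-1,\ell+1}}$. Therefore $|r_i|\le3\bar Z/N$. The sum over $i$ and $\ell$ telescopes:
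\[
\sum_ir_i=Z_\emptyset-\frac1N\sum_i\Delta_{B_{i,m}} .
\]
Substituting into~\eqref{price}, we find
\begin{equation}\label{sum}
\sum_ip_i(\theta)=(N-1)\Big(\sum_j\phi_j(\theta)-V_\emptyset\Big)+\frac1N\sum_i\Delta_{B_{i,m}} .
\end{equation}

Let $\xi=\max_j\sup\|\nabla\phi_j-\nabla f_j\|$. Then $\xi\le CN^{1-s}$ for $\cF_s$ with $s\ge3$, and $\xi=0$ for $\cF_2$ and $\Fan$. The functions $f_i+p_i$ and $\sum_j\phi_j$ are $(\mu N/2)$-strongly convex.

In Design~A, both functions have gradient of norm at most $N\xi$ at $\tg=\theta^*$. By~\eqref{sc}, \eqref{geo} and~\eqref{sum},
\[
(f_i+p_i)(\tg)-\min(f_i+p_i)\le\frac{N\xi^2}\mu,\qquad
\Big|\frac1N\sum_ip_i(\tg)\Big|\le\frac{N\xi^2}\mu+\frac{\bar Z2^{-m}}N .
\]
In Design~B, the two gradients at $\tg=\theta_\emptyset$ have norms at most $\xi$ and $0$, so
\[
(f_i+p_i)(\tg)-\min(f_i+p_i)\le\frac{\xi^2}{\mu N},\qquad
\Big|\frac1N\sum_ip_i(\tg)\Big|\le\frac{\bar Z2^{-m}}N .
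\]
Under the stated requirements on $\epsilon$, all these bounds are at most $\epsilon/8$. This proves (i) and (ii).

In both designs $\|\sum_{j\ne i}\nabla\phi_j(\tg)\|\le\Gamma+N\xi\le C$. Hence $0\le p_i(\tg)+r_i\le C/N$ by~\eqref{sc}, which gives (iii). In Design~B we have $\|\nabla F(\tg)\|\le\xi$, so $\|\tg-\theta^*\|\le\xi/\mu$. This gives (iv).

\emph{Design C.} For $i<N$, the function $f_i+p_i$ differs from $\sum_{j<N}f_j$ by a constant, so $\tg$ minimizes it. Also
\[
\sum_{i<N}p_i(\tg)=(N-2)V_{\{N\}}-\sum_{i<N}V_{\{i,N\}}=Z_{\{N\}}=-p_N .
\]
By~\eqref{sc}, $0\le p_i(\tg)\le\Gamma^2/(2\mu(N-2))$ for $i<N$. Finally, $\|\nabla F(\tg)\|=\|\nabla f_N(\tg)\|/N\le\Gamma/N$. These facts give (i)--(iv).\qed

\subsection{Proof of Theorem~\ref{T:conv}}
We begin with a standard estimate for Algorithm~\ref{alg}. We include its proof because some local functions are zero.

\begin{lemma}\label{L:sgd}
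Consider a run of Algorithm~\ref{alg} in Mechanism~\ref{mech} whose participants are all honest. Let $x^*$ minimize $\Psi=\sum_j\psi_j$. Then $\sum_j\E\|x_{j,T}-x^*\|^2\le Q/T$.
\end{lemma}
\begin{proof}
Let $N'\le N$ be the number of participants. At least $N/2$ of the $\psi_j$ satisfy~\eqref{real} and the rest vanish. Hence $\Psi$ is $(\mu N'/4)$-strongly convex and $x^*\in\Ball$.

Let $\bar x_t\in\Ball$ be the mean iterate and $d_t^2=\sum_j\E\|x_{j,t}-\bar x_t\|^2$. The mean minimizes the sum of squared distances, and projection is nonexpansive. Therefore
\[
d_{t+1}\le\Big(\sum_j\E\|x_{j,t+1}-\bar x_t\|^2\Big)^{1/2}\le\rho d_t+Q\lambda_t .
\]
Since $d_0=0$ and $\lambda_k\le(1+t-k)\lambda_t$ for $k\le t$, it follows that $d_t\le Q\lambda_t$.

Let $A_t=\sum_j\E\|x_{j,t}-x^*\|^2=N'\E\|\bar x_t-x^*\|^2+d_t^2$. Expanding the square gives
\[
A_{t+1}\le A_t-2\lambda_t\sum_j\E\Big\langle\nabla\psi_j(x_{j,t}),\sum_lW_{jl}x_{l,t}-x^*\Big\rangle+Q\lambda_t^2 .
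\]
Replacing all iterates in the inner products by $\bar x_t$ changes the sum by at most $C\sqrt N d_t$. After the replacement, the sum is $\E\langle\nabla\Psi(\bar x_t),\bar x_t-x^*\rangle\ge\frac\mu4(A_t-d_t^2)$. Hence $A_{t+1}\le(1-\mu\lambda_t/2)A_t+Q\lambda_t^2$, which gives
\[
(t+1)(t+2)A_{t+1}\le t(t+1)A_t+Q .
\]
Summing over $t$ proves the claim.
\end{proof}

Suppose now that all agents other than $i$ are honest. In terms of the values $b_{ji}$ that they compute, define
\[
X_i=\sum_{j\ne i}b_{ji}-\sum_{j\in I_i}\phi_j(\hat\theta_j)-\sum_{S\ni i}c_{i,S}V_S .
\]
Agent $i$ takes no part in the runs indexed by $(i,S)$, so Lemma~\ref{L:sgd} applies to them. We have $V_S=\sum_{j\notin S}\phi_j(\theta_S)$, and each $\phi_j$ is $\Gamma$-Lipschitz on $\Ball$. Each $v_j$ uses fresh samples, drawn after its argument is fixed. The triangle inequality in $L^2$ therefore gives
\begin{equation}\label{X}
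\E X_i^2\le Q/T,\qquad\text{whatever agent $i$ does}.
\end{equation}

Under honest play there is no alarm, all the $\hat\theta_j$ equal $\hat\theta$, and $\hat p_i=p_i(\hat\theta)+X_i$. The price $p_i$ is $N\Gamma$-Lipschitz on $\Ball$. By Lemma~\ref{L:sgd} and~\eqref{X},
\begin{equation}\label{honest}
\E\|\hat\theta-\tg\|^2\le Q/T,\qquad\E|\hat p_i-p_i(\tg)|^2\le Q/T .
\end{equation}
Lemma~\ref{L:price}(ii) and Chebyshev's inequality give $\Pr(|D|>\epsilon/4)\le64Q/(\epsilon^2T)$. We absorb the factor $64/\epsilon^2$ into $Q$. Since $\|\fb\|\le C$, the final model satisfies $\E\|\theta-\tg\|^2\le Q/T$. The error bound now follows from Lemma~\ref{L:price}(iv) and
\[
F(\theta)-F(\theta^*)\le H\|\theta-\tg\|^2+H\|\tg-\theta^*\|^2 .
\]
The payment bound follows from $|P_i|\le|\hat p_i|+|D|$, \eqref{honest} and Lemma~\ref{L:price}(iii).\qed

\subsection{Proof of Theorem~\ref{T:ic}}
Let all agents other than $i$ be honest. They obtain the same consensus bit. If it is $1$, they all choose the fallback.

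If it is $0$, some honest agent had input $0$. Then no honest agent saw a mismatch, because its alarm would have reached every agent in the connected graph $\cG-i$. By connectedness again, all honest agents hold the same model $\hat\theta$ and the same table. Every entry owned by an honest agent is correct, since its owner holds it. So in both cases the honest agents compute the same outcome, and its payments sum to zero.

Put $J_i^\circ=f_i(\tg)+p_i(\tg)$. On acceptance, $\hat p_i=p_i(\hat\theta)+X_i$ and $|D|\le\epsilon/4$, so the cost of agent $i$ is at least
\[
f_i(\hat\theta)+p_i(\hat\theta)-|X_i|-\epsilon/4 .
\]
If $i$ is not the sink, Lemma~\ref{L:price}(i) gives $f_i(\hat\theta)+p_i(\hat\theta)\ge J_i^\circ-\epsilon/8$, regardless of how $\hat\theta$ was produced. If $i$ is the sink, then $p_i$ is constant and $\hat\theta=\hat\theta_1$, so $f_i(\hat\theta)+p_i\ge J_i^\circ-\Gamma\|\hat\theta_1-\tg\|$. In that case the training run excludes $i$, so Lemma~\ref{L:sgd} applies to $\hat\theta_1$. If the mechanism does not accept, the cost is at least $J_i^\circ$ by~\eqref{fallback}. Together with~\eqref{X}, this shows that every strategy of agent $i$ has expected cost at least
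\[
J_i^\circ-3\epsilon/8-\sqrt{Q/T}.
\]

If agent $i$ is honest, its cost on acceptance is at most $J_i^\circ+\Gamma\|\hat\theta-\tg\|+|\hat p_i-p_i(\tg)|+\epsilon/4$. Otherwise its cost is at most $J_i^\circ+C$. By~\eqref{honest} and Theorem~\ref{T:conv}, its expected cost is at most $J_i^\circ+\epsilon/4+\sqrt{Q/T}$. The gain from deviating is thus at most $5\epsilon/8+2\sqrt{Q/T}$, which is at most $\epsilon$ once $T\ge30Q/\epsilon^2$.\qed

\subsection{Proof of Theorem~\ref{T:lower}}
We may assume $\delta<\infty$. For a profile in $\cF^N$, let $J_i$ be the expected cost of agent $i$ under honest play. Define
\[
\Phi=\sum_if_i,\qquad V^*=\Phi(\theta^*),\qquad E_i=J_i-V^*,\qquad e_g=\E g(\theta)-g(\theta^*),
\]
where $\theta$ is the honest output and $g$ is any continuous function of at most quadratic growth. All of these are functions of the profile. Budget balance gives $\sum_iJ_i=\E\Phi(\theta)$, that is,
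\begin{equation}\label{BB}
(N-1)V^*+\sum_iE_i=e_\Phi,\qquad0\le e_\Phi\le N\delta .
\end{equation}
By~\eqref{sc}, $\E\|\theta-\theta^*\|^2\le\eta^2$, where $\eta=\sqrt{2\delta/\mu}$.

The following discrete envelope formula needs no regularity of the protocol as a function of the profile.

\begin{lemma}\label{L:env}
Fix the losses of the agents other than $i$. Let agent $i$ have the loss $f_i+tg\in\cF$ for $t\in[0,1]$. Suppose that $\|\nabla g(\theta^*(t))\|\le\Gamma_g$ and $|e_g(t)|\le\bar e$ for all $t$. Then, for integers $K\ge1$ and $0\le K'\le K$,
\[
\Big|E_i\Big(\frac{K'}K\Big)-E_i(0)-\frac1K\sum_{k=0}^{K'-1}e_g\Big(\frac kK\Big)\Big|\le K\epsilon+\frac{\Gamma_g^2}{2\mu NK}+\frac{2\bar e}K .
\]
\end{lemma}
\begin{proof}
Let $|t'-t|=1/K$. An agent with parameter $t'$ may play the honest strategy of parameter $t$. Hence $J_i(t')\le J_i(t)+(t'-t)\E_tg(\theta)+\epsilon$. Applying~\eqref{sc} to the total loss with parameter $t'$ at the point $\theta^*(t)$ gives
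\[
V^*(t')\ge V^*(t)+(t'-t)g(\theta^*(t))-\frac{\Gamma_g^2}{2\mu NK^2}.
\]
Thus $E_i(t')-E_i(t)\le(t'-t)e_g(t)+\kappa$, where $\kappa=\epsilon+\Gamma_g^2/(2\mu NK^2)$. Using this in both directions,
\[
\frac1Ke_g\Big(\frac{k+1}K\Big)-\kappa\le E_i\Big(\frac{k+1}K\Big)-E_i\Big(\frac kK\Big)\le\frac1Ke_g\Big(\frac kK\Big)+\kappa .
\]
Sum over $k<K'$. The sums of the $e_g$ terms on the two sides differ by at most $2\bar e/K$.
\end{proof}

Put $\gamma=K\epsilon+1/(NK)$. Taking $K=\lceil(N\epsilon)^{-1/2}\rceil$, or $K\to\infty$ if $\epsilon=0$, shows that
\begin{equation}\label{gamma}
\inf_K\gamma\le\epsilon+2\sqrt{\epsilon/N}.
\end{equation}
Let $x(\theta)$ be the first coordinate of $\theta$, and let
\[
q(\theta)=\frac\nu2\|\theta\|^2,\qquad h(\theta)=a\big(\cos(\omega x(\theta))-1\big),\qquad\beta=\min\Big\{\frac13,\frac{H-\mu}{4\nu}\Big\}.
\]
We have $\|\nabla^kh\|\le a\omega^k$ for $k\ge1$, and $a\omega^2\le c_0$ for $N\ge N_0$. In particular, $N^2a\le C$. By the choice of $a$, $c_0$ and $\beta$,
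\[
(1+\beta\alpha)q-Gzx+uh\in\cF\qquad\text{for all }\alpha,z,u\in[0,1].
\]
For $\Fan$ this uses $(\omega y_0)^k\le k!\,e^{\omega y_0}$. At every profile, $\|\theta^*\|\le G/\mu$ and
\begin{equation}\label{e}
|e_x|\le\eta,\qquad|e_h|\le a\omega\eta,\qquad|e_q|\le C(\eta+\eta^2).
\end{equation}

\medskip\noindent\textbf{Proof of (i).}
Take $f_i=q-Gz_ix+h$ with $z\in[0,1]^N$, and let $\bar z$ be the mean of the $z_i$. Without the ripple, the total loss is minimized at the point with first coordinate $G\bar z/\nu$ and all other coordinates zero. At that point, $\omega x=\pi\sum_iz_i$ and $\|\nabla\Phi\|\le Na\omega$. By~\eqref{sc},
\[
\Big|V^*(z)+\frac{NG^2\bar z^2}{2\nu}-Na\Big(\cos\Big(\pi\sum_iz_i\Big)-1\Big)\Big|\le\frac{Na^2\omega^2}{2\mu}\le\frac{Na}4 .
\]
Define $\mathcal DY=2^{-N}\sum_{z\in\{0,1\}^N}(-1)^{\sum_iz_i}Y(z)$. This functional annihilates polynomials of degree less than $N$. Hence $\mathcal DV^*\ge3Na/4$.

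Apply Lemma~\ref{L:env} with $g=-Gx$ and $K'=K$. It shows that changing $z_i$ from $0$ to $1$ changes $E_i$ by at most $C(\eta+\gamma)$. Hence $|\mathcal DE_i|\le C(\eta+\gamma)$. Applying $\mathcal D$ to~\eqref{BB} and using~\eqref{gamma}, we get
\[
Na\le C\big(\sqrt\delta+\delta+\epsilon+\sqrt{\epsilon/N}\big).
\]
Suppose that $\epsilon+N\delta\le c_1N^3a^2$. Since $N^2a\le C$, the right side is then at most $C(\sqrt{c_1}+c_1)Na$. This is impossible for a small enough constant $c_1$.

\medskip\noindent\textbf{Proof of (ii).}
We may assume $\eta\le1/N$, since otherwise $\delta\ge\mu/(2N^2)$. For parameters $\alpha,u,z_1,\dots,z_N\in[0,1]$, take
\[
f_1=(1+\beta\alpha)q-\frac G3z_1x+uh,\qquad f_j=q-Gz_jx\quad(j\ge2).
\]
Then $\Phi=(N+\beta\alpha)q-\zeta x+uh$, where $\zeta=G(z_1/3+\sum_{j\ge2}z_j)$. For a function $Y$ of the parameters, write $[Y]=Y|_{u=1}-Y|_{u=0}$. Identity~\eqref{BB} gives
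\begin{equation}\label{BB2}
(N-1)[V^*]=-[E_1]-\sum_{j\ge2}[E_j]+(N+\beta\alpha)[e_q]-\zeta[e_x]+e_h|_{u=1}.
\end{equation}
Let $\mathcal TY$ be the average of $(-1)^{z_2+\dots+z_N}Y$ over
\[
\alpha,z_1\in\{0,1/K,\dots,(K-1)/K\},\qquad z_2,\dots,z_N\in\{0,1\}.
\]
We apply $\mathcal T$ to each term of~\eqref{BB2}. Put $\Lambda=aN\eta+a/N+\gamma$.

\emph{Step 1: the left side.} Let $x_0$ be the first coordinate of $\theta^*$ at $u=0$. Apply~\eqref{sc} to the total loss for $u=1$ at the minimizer for $u=0$. This gives
\[
\big|[V^*]-a(\cos(\omega x_0)-1)\big|\le\frac{a^2\omega^2}{2\mu N}\le\frac a4 .
\]
With $k=z_2+\dots+z_N$, we have $x_0=\zeta/(\nu(N+\beta\alpha))$ and
\[
\omega x_0-\pi k=\pi\,\frac{Nz_1/3-k\beta\alpha}{N+\beta\alpha}\in\Big[-\frac\pi3,\frac\pi3\Big].
\]
So $(-1)^k\cos(\omega x_0)\ge1/2$ when $k$ is an integer. Since $\mathcal T$ annihilates constants, $\mathcal T[V^*]\ge a/4$.

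\emph{Step 2: agent $1$ and the parameter $u$.} Apply Lemma~\ref{L:env} to agent $1$ with $g=h$ and a single step. By~\eqref{e}, for all values of the other parameters,
\begin{equation}\label{E1}
|[E_1]|\le3a\omega\eta+\epsilon+\frac{a^2\omega^2}{2\mu N}\le C\Lambda .
\end{equation}
Also $|e_h|\le C\Lambda$.

\emph{Step 3: agent $1$ and the parameters $z_1$ and $\alpha$.} Apply Lemma~\ref{L:env} to agent $1$ with $g=-Gx/3$, and then with $g=\beta q$. By~\eqref{e} and $\eta\le1/N$, the right side in that lemma is at most $C\gamma$ in both cases. Subtract the conclusion for $u=0$ from the conclusion for $u=1$, and use~\eqref{E1}. For all $K'\le K$ and all values of the remaining parameters in $[0,1]$, we obtain
\begin{equation}\label{partial}
\Big|\frac1K\sum_{k=0}^{K'-1}[e_x]\big|_{z_1=k/K}\Big|\le C\Lambda,\qquad
\Big|\frac1K\sum_{k=0}^{K'-1}[e_q]\big|_{\alpha=k/K}\Big|\le C\Lambda .
\end{equation}
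The weight $\zeta$ is monotone in $z_1$, the weight $N+\beta\alpha$ is monotone in $\alpha$, and both lie in $[0,CN]$. Summation by parts therefore gives
\[
|\mathcal T(\zeta[e_x])|+|\mathcal T((N+\beta\alpha)[e_q])|\le CN\Lambda .
\]

\emph{Step 4: the other agents.} For $j\ge2$, apply Lemma~\ref{L:env} to agent $j$ with $g=-Gx$, at $u=0$ and at $u=1$. This gives
\[
\Big|[E_j]\big|_{z_j=1}-[E_j]\big|_{z_j=0}+\frac GK\sum_{k=0}^{K-1}[e_x]\big|_{z_j=k/K}\Big|\le C\gamma .
\]
Average over the grid for $z_1$. By~\eqref{partial}, the average of each $[e_x]|_{z_j=k/K}$ is at most $C\Lambda$ in absolute value. Hence so is the average of $[E_j]|_{z_j=1}-[E_j]|_{z_j=0}$. Since $\mathcal T$ takes this difference in $z_j$ and averages over $z_1$, we get $|\mathcal T[E_j]|\le C\Lambda$.

\emph{Conclusion.} Steps 1--4 and~\eqref{BB2} give $(N-1)a/4\le CN\Lambda$, with $C$ independent of $K$. By~\eqref{gamma},
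\[
a\le C\big(aN\eta+a/N+\epsilon+\sqrt{\epsilon/N}\big).
\]
Let $N\ge N_0$ and $\epsilon\le cNa^2$ with $c$ small. Since $Na\le C$, the last three terms contribute at most $a/2$ to the right side. Hence $N\eta\ge c$, and $\delta=\mu\eta^2/2\ge cN^{-2}$.\qed

\end{document}
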